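\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Sym}{\mathbb S}
\newcommand{\OO}{\mathrm O}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\rt}{\mathrm{root}}

\title{Optimal Function-Evaluation Complexity of\\
Nonconvex Optimization with Lipschitz Hessians}
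\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many exact function values are needed to find an $\eps$-stationary point of a nonconvex function of $d$ variables whose gradient and Hessian are Lipschitz continuous. The answer is $\Theta(\min\{d^{4/3}\eps^{-3/2},\,d\,\eps^{-7/4}\})$, provided that each of $d$ and $1/\eps$ is at least polylogarithmic in the other. There is no logarithmic gap, and the dependence on the Lipschitz constants and the initial gap is also tight. The lower bound holds for all randomized algorithms, even if a query may return any one linear combination of the value, gradient, and Hessian entries at a point. Hence no derivative-free quasi-Newton scheme improves in the worst case on the best gradient method run with finite differences. The proof rests on a dilation argument for affine sections of the Wishart distribution, which also gives the optimal complexity of derivative-free convex quadratic minimization.
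\end{abstract}

\section{Introduction}
This paper concerns the problem
\[
  \min_{x\in\R^d}\ f(x)
\]
for a twice continuously differentiable and possibly nonconvex function $f$. The goal is an $\eps$-stationary point, that is, a point $x$ with $\norm{\nabla f(x)}\le\eps$. We work with the following class.

\begin{assumption}\label{asm}
For given $L\in(0,\infty]$ and $M,\Delta>0$:
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt,topsep=2pt]
\item $\norm{\nabla^2f(x)}\le L$ for every $x$;
\item $\nabla^2 f$ is $M$-Lipschitz continuous in the operator norm;
\item $f(0)-\inf f\le\Delta$.
\end{enumerate}
\end{assumption}

Momentum methods solve this problem with $\OO(\eps^{-7/4})$ gradients \cite{LL23}. The quasi-Newton methods of Jiang et al.~\cite{JMP25} and Marumo~\cite{Mar25} need $\OO(d^{1/4}\eps^{-13/8})$ gradients, which is fewer in moderate dimension, because they carry curvature information from one iteration to the next. Marumo's method does so with the Powell-symmetric-Broyden (PSB) update and one gradient per iteration.

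The least-change principle behind PSB can be taken further. Powell~\cite{Pow04} used it to update a whole quadratic model from one \emph{function value} per iteration, without ever computing a gradient. Can such reuse of information reduce the factor $d$ that finite differences pay? To our knowledge, this has been open under Assumption~\ref{asm}. The best upper bound stated for function values is $\OO(d^{3/2}\eps^{-3/2})$ \cite{DG25,ZSS26}, and the lower bounds inherited from gradient oracles lack the factor $d$.

We show that the answer is no. Define
\[
  N\coloneqq\frac{\Delta\sqrt M}{\eps^{3/2}},\qquad
  \kappa\coloneqq\frac{L}{\sqrt{M\eps}},\qquad
  T^*\coloneqq\min\big\{d\sqrt\kappa\,N,\ d^2+d^{4/3}N\big\}.
\]
In a \emph{scalar query}, an algorithm chooses $x,b\in\R^d$, $b_0\in\R$, and a symmetric matrix $X$, and receives the exact real number
\[
  b_0f(x)+\inner{b}{\nabla f(x)}+\inner{X}{\nabla^2f(x)}.
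\]
Function values and directional derivatives are special cases. The queries and the output may be arbitrary measurable functions of the previous answers and a random seed.

\begin{theorem}\label{thm:main}
Let $N,\kappa\ge1$. There are absolute constants $c,C>0$ such that the following hold.
\begin{enumerate}[label=\textup{(\alph*)},itemsep=0pt,topsep=2pt]
\item Under Assumption~\ref{asm}, a deterministic algorithm finds an $\eps$-stationary point with at most $CT^*$ function evaluations.
\item Suppose that $N\ge C\log(2d)$ and $d\ge C\log^2(2N)$. For every randomized algorithm that makes at most $cT^*$ scalar queries, there is a $C^\infty$ function satisfying Assumption~\ref{asm} on which the output is $\eps$-stationary with probability at most $0.04$.
\end{enumerate}
\end{theorem}

Part~(b) is the main contribution. The theorem and its proof have the following consequences.
\begin{itemize}[itemsep=0pt,topsep=2pt]
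\item For fixed $L$, $M$, and $\Delta$, and in the range of part~(b), the function-evaluation complexity is $\Theta(d^{4/3}\eps^{-3/2})$ for $d\le\eps^{-3/4}$ and $\Theta(d\,\eps^{-7/4})$ for larger $d$.
\item The same complexity applies to every mixture of interpolation, coordinate, subspace, gradient, and Hessian queries, if each real number returned costs one unit.
\item Accelerated random search \cite{NS17} is optimal already on convex quadratics, up to the point where its cost reaches that of full interpolation (Corollary~\ref{cor:quad}).
\end{itemize}

The lower bound has two ingredients. The first concerns a Wishart matrix $A$ of order $D$. We show that $D^2/8$ adaptive linear measurements cannot locate its small eigenvectors: if they could, then a dilation of the matrices consistent with the measurements would produce a set of probability greater than one. The second is a smooth function that forces an algorithm to solve many linear systems with the same matrix, one after another.

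\paragraph{Notation.}
We write $\norm{\cdot}$ for the Euclidean norm of a vector and for the operator norm of a matrix or multilinear form. The space $\Sym^d$ of symmetric matrices carries the trace inner product. Constants in $\OO$, $\Omega$, and $\Theta$ are absolute, as are $c$ and $C$, whose values may change from line to line. Replacing $f$ by $f(\rho_0x)/(\eps\rho_0)$ with $\rho_0=\sqrt{\eps/M}$ gives the \emph{normalized} problem $(L,M,\Delta,\eps)=(\kappa,1,N,1)$.

\section{Related work}
We group the earlier results by oracle and then indicate which of their ideas are used here.

\paragraph{Complexity bounds with gradients.}
Li and Lin~\cite{LL23} obtained the bound $\OO(\sqrt\kappa N)$. Adil et al.~\cite{ABSZ25} combined acceleration with lazy Hessians to obtain $\tilde\OO(d+d^{1/3}N)$, and Chen et al.~\cite{CLLZ26} removed the logarithmic factors. In high dimension, $\Omega(\eps^{-7/4})$ gradients are necessary for deterministic \cite{Zho26} and randomized \cite{ZW26,ZSS26} methods. Wu et al.~\cite{Wu26} proved the lower bound $\Omega(d^{1/3}N)$ for $L=\infty$ and $C\log N\le d\le N^{3/2}$. These lower bounds remain valid for function values, but they cannot simply be multiplied by $d$. Indeed, $d$ values may be taken at $d$ adaptively chosen points, and one gradient does not simulate them. The converse implication does hold, since a value and a gradient together cost $d+1$ scalar queries.

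\paragraph{Complexity bounds with function values.}
Cartis et al.~\cite{CGT12} analyzed finite-difference cubic regularization, whose leading cost is $\OO(d^2\eps^{-3/2})$. Doikov and Grapiglia~\cite{DG25} reduced this to $\OO(d^{3/2}\eps^{-3/2})$, and Zhou et al.~\cite{ZSS26} reached the same order by a trapping method. When only the gradient is Lipschitz, lower bounds of order $d\eps^{-2}$ are known in high dimension; see Peng et al.~\cite{PTJ26} and the randomized result of Xia and Yuan discussed there. Table~\ref{tab} summarizes the situation under Assumption~\ref{asm}.

\begin{table}[t]
\centering\small
\caption{Function evaluations for fixed $M$ and $\Delta$. The first row is for $d\le\eps^{-9/4}$, and the second is for high dimension. The entry marked $\dagger$ is a gradient bound multiplied by $d$.}
\label{tab}
\begin{tabular}{@{}l|lll@{}}\toprule
 & Earlier lower bound & Earlier upper bound & Theorem~\ref{thm:main}\\\midrule
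$L=\infty$ & $d^{1/3}\eps^{-3/2}$ \cite{Wu26} & $d^{3/2}\eps^{-3/2}$ \cite{DG25,ZSS26} & $\Theta(d^{4/3}\eps^{-3/2})$\\
$L$ fixed & $\eps^{-7/4}$ \cite{ZW26,ZSS26} & $d\,\eps^{-7/4}$ \cite{LL23}$^\dagger$ & $\Theta(d\,\eps^{-7/4})$\\\bottomrule
\end{tabular}
\end{table}

\paragraph{Query lower bounds for matrices.}
Braverman et al.~\cite{BHSW20} used Wishart matrices to prove lower bounds for matrix-vector products. Their argument relies on the fact that the unexplored Schur complement is again Wishart. Scalar measurements, such as the vector-matrix-vector queries of \cite{RWZ20}, leave no unexplored block. Our argument in Section~\ref{sec:wishart} uses only the dimension of the affine space of consistent matrices.

\paragraph{Hard nonconvex functions.}
Hiding the next task until the current one is finished is the principle of the chain of Carmon et al.~\cite{CDHS20}. The construction closest to ours is that of Wu et al.~\cite{Wu26}. They let one Wishart matrix serve many tasks, draw the tasks from a known subspace, and record progress in a hierarchy of registers with random centers and growing scales. Section~\ref{sec:instance} follows this architecture in a simpler form. The new elements are the bound for scalar measurements, the use of exact solutions as targets, which preserves the form of the conditional law, and the rewinding argument of Section~\ref{sec:analysis}.

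\section{Proposed algorithm}\label{sec:alg}
This section proves Theorem~\ref{thm:main}(a) for the normalized problem. The rate is $d$ times the gradient complexity of \cite{LL23,ABSZ25,CLLZ26}, and we claim no new acceleration mechanism. We give a short direct method so that the finite-difference errors are fully accounted for. Its inner loop is an undamped heavy-ball iteration, as in \cite{MT25}, in which a known matrix $B$ is treated implicitly, as in \cite{JMP25,Mar25,CLLZ26}. The symbols introduced in this section are local to it.

Algorithm~\ref{alg} has two modes. In the \emph{plain} mode, $B=O$ and $\delta=2\kappa$. In the \emph{lazy} mode, $\delta=\lceil d^{2/3}\rceil$, and $B$ is recomputed every $\delta$ outer iterations.

\begin{algorithm}[t]
\caption{Derivative-free accelerated method}\label{alg}
\begin{algorithmic}[1]
\State $x\gets0$, $B\gets O$, $\rho\gets1/4$, $K\gets\lceil\sqrt\delta\rceil$
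\For{$t=0,1,\dots$}
  \If{the mode is lazy and $\delta$ divides $t$}
    \State $B\gets$ finite-difference Hessian at $x$
  \EndIf
  \State $g\gets$ finite-difference gradient at $x$
  \If{$\lambda_{\min}(B)\le-2\delta$}
    \State $s\gets$ an eigenvector of norm $\rho$ for $\lambda_{\min}(B)$
  \Else
    \State $s_0\gets0$, $v_{-1}\gets0$, $w_{-1}\gets0$
    \For{$k=0,\dots,K-1$}
      \State $v_k\gets v_{k-1}-(\delta I+B/4)^{-1}(g+Hs_k)$
      \State $s_{k+1}\gets s_k+v_k$, $w_k\gets s_k+v_k/2$
      \If{$\norm{v_k}>\rho/K$}
        \State $s\gets\rho w_k/(K\norm{v_k})$ and \textbf{go to} Line~\ref{line:step}
      \EndIf
    \EndFor
    \State \Return $x+\bar w$, where $\bar w\coloneqq\frac1{2K}\sum_{k=0}^{K-1}(w_{k-1}+w_k)$
  \EndIf
  \State Replace $s$ by $-s$ if $\inner gs>0$, and set $x\gets x+s$\label{line:step}
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Finite-difference model}
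Let $\eta\coloneqq1/200$ and $h\coloneqq\eta/(2d)$. Central differences with step $h$ give $g$ with $\norm{g-\nabla f(x)}\le\sqrt d\,h^2/6\le\eta$. For unit vectors $u$ and $u'$, the quotient
\begin{equation}\label{eq:fd}
  h^{-2}\big(f(x+hu+hu')-f(x+hu)-f(x+hu')+f(x)\big)
\end{equation}
is within $h$ of $\inner{\nabla^2f(x)u}{u'}$. Thus $\OO(d^2)$ values give a symmetric matrix within $\eta$ of $\nabla^2f(x)$.

The matrix $H\in\Sym^d$ in the inner loop is defined on demand. Suppose that $H$ is already defined on a subspace $\mathcal V$, initially $\{0\}$, and that $Hs_k$ is requested with $s_k\notin\mathcal V$. Let $u$ be the normalized projection of $s_k$ onto $\mathcal V^\perp$. Symmetry determines the component of $Hu$ in $\mathcal V$. We obtain the other component from \eqref{eq:fd}, with $u'$ ranging over an orthonormal basis of $\mathcal V^\perp$, and add $u$ to $\mathcal V$. This amounts to a PSB update in the direction $u$ and costs $\OO(d)$ values. For the analysis, we let $H$ agree with $\nabla^2f(x)$ on the diagonal block that is never requested. All products are then exact for one symmetric matrix $H$, and a Frobenius-norm estimate gives $\norm{H-\nabla^2f(x)}\le\sqrt2\,dh\le\eta$.

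\subsection{Progress of an outer iteration}
Let $q(s)\coloneqq\inner gs+\frac12\inner{Hs}s$.

\begin{lemma}\label{lem:inner}
Suppose that $\norm{H-B}\le\delta$. An outer iteration either returns $x+\bar w$ with $\norm{\bar w}\le\rho$ and $\norm{\nabla q(\bar w)}\le\frac54\rho$, or takes a step with $\norm s\le\rho$ and $q(s)\le-\frac3{32}\rho^2$.
\end{lemma}
\begin{proof}
An eigenvector step has $q(s)\le-\delta\rho^2/2\le-\rho^2/2$. Otherwise, $\delta I+B/4\succ O$, so the inner loop is well defined. The matrix $E\coloneqq\delta I+(B-H)/4$ has eigenvalues in $[\frac34\delta,\frac54\delta]$. Since $w_{k-1}=s_k-v_{k-1}/2$, the update is equivalent to
\begin{equation}\label{eq:mid}
  E(v_k-v_{k-1})=-\nabla q\Big(\frac{w_{k-1}+w_k}2\Big),\qquad
  w_k-w_{k-1}=\frac{v_{k-1}+v_k}2 .
\end{equation}
Taking the inner product of these two equations and summing gives $q(w_k)=-\frac12\inner{Ev_k}{v_k}$.

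If the loop ends without a jump, then $\norm{w_k}\le\rho$ for all $k$. Summing the first equation in \eqref{eq:mid} gives $\norm{\nabla q(\bar w)}=\norm{Ev_{K-1}}/K\le\frac54\delta\rho/K^2\le\frac54\rho$.

If the loop is left at index $k$, then $\norm{w_k}\le K\norm{v_k}$, and $s=\pm\theta w_k$ with $\theta\coloneqq\rho/(K\norm{v_k})<1$. Hence $\norm s\le\rho$. The choice of sign and $K\le2\sqrt\delta$ give $q(s)\le\theta^2q(w_k)\le-\frac38\delta\rho^2/K^2\le-\frac3{32}\rho^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
In the plain mode, $\norm{H-B}\le\kappa+\eta\le\delta$. In the lazy mode, $\norm{H-B}\le\delta\rho+2\eta\le\delta$. By Lemma~\ref{lem:inner}, a returned point has gradient norm at most $\frac54\rho+\frac12\rho^2+\eta(1+\rho)<1$, and each step decreases $f$ by at least
\[
  \tfrac3{32}\rho^2-\tfrac16\rho^3-\eta\rho-\tfrac12\eta\rho^2\ge\tfrac1{600}.
\]
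There are therefore $\OO(N)$ outer iterations, each using $\OO(d\sqrt\delta)$ values. The lazy mode uses $\OO(d^2(1+N/\delta))$ further values for $B$. The better of the two modes has cost $\OO(T^*)$.
\end{proof}

\section{Linear measurements of a Wishart matrix}\label{sec:wishart}
A \emph{linear measurement} of a symmetric matrix $A$ is a number $\inner XA$, where $X$ is chosen by the algorithm. A value of a quadratic function with Hessian $A$ and known linear part is one such measurement.

Let $k\ge1$ and $J\ge J_0$ be integers, and put
\[
  D\coloneqq kJ,\qquad r\coloneqq C_1k .
\]
The absolute integers $C_1$ and $J_0\ge8C_1$ are fixed below. Let $G\in\R^{D\times(D+k+1)}$ have independent standard Gaussian entries, and let $U=(u_1,\dots,u_r)$ have independent $\mathcal N(0,I_D/k)$ columns, independent of $G$. Define
\[
  A\coloneqq\frac Jk\,GG^\top,\quad a_i\coloneqq A^{-1}u_i,\quad
  S\coloneqq U^\top A^{-1}U,\quad Z\coloneqq A^{-1}-A^{-1}US^{-1}U^\top A^{-1}.
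\]
We have $Z\succeq O$; see \eqref{eq:Z}. We call $(A,U)$ \emph{regular} if
\begin{equation}\label{eq:reg}
  \frac1\Gamma I\preceq A\preceq\Gamma J^2I,\qquad
  \frac1{\Gamma C_1}I\preceq S\preceq\Gamma C_1I,\qquad
  \norm U^2\le\Gamma J,\qquad \tr Z\le\frac{\Gamma k}{C_1}.
\end{equation}

\begin{lemma}\label{lem:reg}
There is an absolute constant $\Gamma\ge1$, independent of $C_1$, such that $(A,U)$ is regular with probability at least $1/2$ whenever $C_1$ is sufficiently large.
\end{lemma}
This follows from standard random matrix estimates; see Appendix~\ref{app:reg}.

The conjugate gradient method approximates one $a_i$ with $\OO(J)$ products, that is, with $\OO(DJ)$ measurements. The aim of this section is to show that this cost is unavoidable on average over the $r$ systems, even when some solutions are supplied for free.

\begin{theorem}\label{thm:wishart}
There are absolute constants $C_1$, $J_0$, and $\gamma\in(0,1)$ with the following property. Fix $I_0\subseteq\{1,\dots,r\}$ with $|I_0|\le k$. Consider a deterministic procedure that receives $U$ and $(a_i)_{i\in I_0}$, makes at most $D^2/8$ adaptive linear measurements of $A$, and outputs a list of at most $\tau$ vectors for each $i$. Call $i$ \emph{solved} if its list contains a vector within distance $\gamma$ of $a_i$. Then
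\[
  \PP\big((A,U)\text{ is regular and at most $\gamma k$ indices are unsolved}\big)
  \le(\tau+1)^r\exp\Big(-\frac{k^2}{32\Gamma^2}\Big).
\]
\end{theorem}

We prepare two lemmas. Independent copies $A$ and $A'$ satisfy $\EE\tr(A^{-1}A')\ge kJ^2$. The first lemma shows that this trace is much smaller if the two matrices have nearly the same solutions.

\begin{lemma}\label{lem:trace}
The constants $C_1$, $J_0$, and $\gamma$ can be chosen so that the following holds. If $(A,U)$ and $(A',U)$ are regular, and $\norm{a_i-a_i'}\le2\gamma$ for all but at most $\gamma k$ indices, then $\tr(A^{-1}A')\le kJ^2/48$.
\end{lemma}
\begin{proof}
Since $A^{-1}=Z+(A^{-1}U)S^{-1}(A^{-1}U)^\top$, regularity gives
\[
  \tr(A^{-1}A')\le\Gamma J^2\tr Z+\Gamma C_1\sum_{i=1}^r\inner{A'a_i}{a_i}.
\]
Note that $\inner{Aa_i}{a_i}=S_{ii}\le\Gamma C_1$, and likewise $\inner{A'a_i'}{a_i'}\le\Gamma C_1$. If $\norm{a_i-a_i'}\le2\gamma$, then $\inner{A'a_i}{a_i}\le2\Gamma C_1+8\gamma^2\Gamma J^2$. For every other index, $\norm{a_i}^2\le\Gamma^2C_1$ gives $\inner{A'a_i}{a_i}\le\Gamma^3C_1J^2$. Therefore
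\[
  \frac{\tr(A^{-1}A')}{kJ^2}\le\frac{\Gamma^2}{C_1}+\frac{2\Gamma^2C_1^3}{J^2}+8\gamma^2\Gamma^2C_1^2+\gamma\Gamma^4C_1^2 .
\]
We first take $C_1$ large, and then take $J_0$ large and $\gamma$ small.
\end{proof}

The second lemma is the dilation argument. It holds for every affine space of large dimension, however that space was chosen.

\begin{lemma}\label{lem:dilate}
Let $\mathcal A\subseteq\Sym^D$ be an affine space of dimension at least $D^2/4$. Let $\Pi$ be a probability measure on $\{A\in\mathcal A\mid A\succ O\}$ with density proportional to $(\det A)^\beta$, where $0\le\beta\le3k/2$. Let $\mathcal G\subseteq\mathcal A$ be a Borel set such that all $A,A'\in\mathcal G$ satisfy
\[
  \Gamma^{-1}I\preceq A\preceq\Gamma J^2I,\qquad\tr(A^{-1}A')\le kJ^2/48 .
\]
Then $\Pi(\mathcal G)\le\exp(-k^2/(32\Gamma^2))$.
\end{lemma}
\begin{proof}
Assume that $\mathcal G\ne\emptyset$, fix $A'\in\mathcal G$, and put $\theta\coloneqq1/(2\Gamma^2J^2)$. The dilation
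\[
  \mathcal D(A)\coloneqq A+\theta(A-A')
\]
is a bijection of $\mathcal A$. It multiplies volume by at least $(1+\theta)^{D^2/4}\ge\exp(\theta D^2/8)$.

For $A\in\mathcal G$, we have $\theta A'\preceq A/2$, and so $\mathcal D(A)\succeq A-\theta A'\succ O$. Since $\log(1-\xi)\ge-2\xi$ on $[0,1/2]$,
\[
  \beta\log\frac{\det\mathcal D(A)}{\det A}
  \ge\beta\log\det\big(I-\theta A^{-1/2}A'A^{-1/2}\big)
  \ge-2\theta\beta\tr(A^{-1}A')\ge-\frac{\theta D^2}{16}.
\]
Combining the changes of volume and density gives
\[
  1\ge\Pi(\mathcal D(\mathcal G))\ge\exp(\theta D^2/16)\,\Pi(\mathcal G),
\]
and $\theta D^2/16=k^2/(32\Gamma^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wishart}]
On the positive definite cone, $A$ has density proportional to $(\det A)^{k/2}\exp(-\frac k{2J}\tr A)$ \cite[Section~3.2]{Mui82}. For $i\in I_0$, change variables from $u_i$ to $a_i$; each substitution $u_i=Aa_i$ has Jacobian $\det A$. Conditionally on $(a_i)_{i\in I_0}$ and $(u_i)_{i\notin I_0}$, the density of $A$ is thus proportional to
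\begin{equation}\label{eq:post}
  (\det A)^{\beta}\exp\Big(-\frac k{2J}\tr A-\frac k2\sum_{i\in I_0}\norm{Aa_i}^2\Big),
  \qquad\beta\coloneqq\frac k2+|I_0|\le\frac{3k}2 .
\end{equation}
Next reveal $\tr A$ and the vectors $u_i=Aa_i$ for $i\in I_0$. These are at most $kD+1$ linear measurements. Then run the procedure.

Given the earlier answers, each measurement is a fixed linear functional. Either it is constant on the current affine space, or, by Fubini's theorem, conditioning on its value restricts the density to a hyperplane of that space. By induction, the final conditional law $\Pi$ is almost surely the normalized restriction of \eqref{eq:post} to the affine space $\mathcal A$ of matrices consistent with all answers. The exponential factor is constant on $\mathcal A$. Since $J\ge8$,
\[
  \dim\mathcal A\ge\frac{D(D+1)}2-\frac{D^2}8-kD-1\ge\frac{D^2}4 .
\]

The matrix $U$ and the lists are the same throughout $\mathcal A$. Classify the matrices in the event of the theorem by recording, for each $i$, either the position of the first list entry within $\gamma$ of $a_i$ or the fact that there is none. There are at most $(\tau+1)^r$ classes. Any two matrices in one class satisfy the hypothesis of Lemma~\ref{lem:trace}, so Lemma~\ref{lem:dilate} bounds the measure of each class. Summing over the classes and averaging over the conditioning proves the theorem.
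\end{proof}

The convex quadratic case is an immediate application.

\begin{corollary}\label{cor:quad}
Let $d\ge C$ and $LR^2/\eps\ge C$. Suppose that a randomized algorithm returns $x$ with $f(x)-\min f\le\eps$, with probability at least $2/3$, for every convex quadratic $f$ on $\R^d$ that has $\norm{\nabla^2f}\le L$ and a minimizer of norm at most $R$. Then it makes $\Omega(\min\{d\sqrt{LR^2/\eps},\,d^2\})$ scalar queries in the worst case.
\end{corollary}
\begin{proof}
For regular $(A,U)$, the function $f_i(x)\coloneqq\frac12\inner{Ax}x-\inner{u_i}x$ has parameters $L'=\Gamma J^2$ and $R'^2=\Gamma^2C_1$. Accuracy $\eps'=\gamma^2/(2\Gamma)$ implies $\norm{x-a_i}\le\gamma$. Take $J=\lfloor c\min\{\sqrt{LR^2/\eps},d\}\rfloor$ and $k=\lfloor d/J\rfloor$ with small $c$, so that $k$ exceeds any prescribed constant. After rescaling and adding dummy variables, the algorithm applies to each $f_i$. Let $T$ be its query budget.

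Run it $\tau$ times independently on each $f_i$, where the constant $\tau$ satisfies $3^{-\tau}\le\gamma/(2C_1)$. For regular $(A,U)$, the expected number of unsolved indices is at most $\gamma k/2$. The event in Theorem~\ref{thm:wishart} therefore has probability at least $1/4$ for some choice of the seeds. For large $k$, this forces $r\tau T>D^2/8$, that is, $T=\Omega(DJ)$.
\end{proof}

The two terms are attained by accelerated random search \cite{NS17} and by interpolating the quadratic, respectively.

\section{Hard instance}\label{sec:instance}
We construct a function whose stationary points can be found only by solving $n$ linear systems in order. Each system accounts for $\OO(1)$ of the initial gap. The matrix is replaced after every $m$ systems. Here $m\le n$ are powers of two satisfying
\begin{equation}\label{eq:mn}
  m\le k,\qquad\text{and}\qquad m=n\ \text{ or }\ m\ge J^2 .
\end{equation}

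\begin{remark}
These conditions explain the exponent $4/3$. One matrix supports about $k=D/J$ hard systems, while changing a Hessian of norm $J^2$ requires a distance of about $J^2$. The two are balanced at $J=D^{1/3}$, where each system costs $DJ=D^{4/3}$ queries.
\end{remark}

\subsection{Definition}
Take a complete binary tree whose leaves are numbered $1,\dots,n$ from left to right. Let $l(v)$ be the height of a node $v$, with leaves at height zero, and let $v0$ and $v1$ be its left and right children. A subtree with $m$ leaves is called a \emph{stage}. Put $d_0\coloneqq\lceil6\log(15nD)\rceil$. We draw the following independently:
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item for each stage, a pair $(A,U)$ as in Section~\ref{sec:wishart}, conditioned to be regular;
\item for each stage, indices $i_t\in\{1,\dots,r\}$ for its leaves $t$, uniformly without replacement;
\item for each node $v$, a uniform unit vector $\pi_v\in\R^{d_0}$.
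\end{itemize}
The \emph{target} of leaf $t$ is $a^{(t)}\coloneqq A^{-1}u_{i_t}$, computed from the pair of its stage.

The variables are $w=(x,z)\in\R^D\times\R^r$ and two \emph{registers} $y_{l,0},y_{l,1}\in\R^{d_0}$ for each height $l$. A node $v$ uses the register $y_v\coloneqq y_{l(v),1}$ if it is a right child, and $y_v\coloneqq y_{l(v),0}$ otherwise. The total dimension is
\begin{equation}\label{eq:dim}
  D+r+2(1+\log_2n)d_0 .
\end{equation}

\paragraph{Quadratic part.}
For each stage, define the symmetric matrix $P$ by
\[
  \inner{Pw}w=\inner{Ax}x+\norm{z-U^\top x}^2,\qquad\text{so that}\qquad
  P^{-1}=\begin{pmatrix}A^{-1}&A^{-1}U\\U^\top A^{-1}&I+S\end{pmatrix}.
\]
By \eqref{eq:reg}, we have $\mu I\preceq P\preceq\Lambda I$, where $\mu\coloneqq(1+\Gamma+\Gamma C_1)^{-1}$ and $\Lambda\coloneqq3\Gamma J^2$. The solution of $Pw=(0,e_i)$ has $x=a_i$. Thus a force of unit norm selects the $i$th system. Put $R\coloneqq2/\mu$.

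Fix $C^\infty$ functions of one variable with the following properties.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item $\phi$ is nonincreasing, $\phi=1$ on $[0,\frac12]$, and $\phi=0$ on $[1,\infty)$.
\item $\omega$ is nondecreasing, $\omega=0$ near $0$, $\omega'\ge1$ on $[\frac18,\frac14]$, and $\omega=1$ on $[\frac12,\infty)$.
\item $\nu$ is nonincreasing, $\nu=5$ near $0$, $\nu'\le-1$ on $[\frac18,4]$, and $\nu=0$ on $[5,\infty)$.
\item $\psi$ is convex, $\psi=0$ on $[0,2]$, and $\psi'=1$ on $[3,\infty)$.
\item $\sigma\colon\R\to[0,\infty)$ has compact support, $|\sigma'|\le1$, and $\sigma'=-1$ on $[-R,R]$.
\end{itemize}
Choose absolute constants $\lambda\in(0,\frac12]$ and $C_2$ with
\begin{equation}\label{eq:lambda}
  \frac\lambda2+\frac{5\lambda\norm{\phi'}_\infty}\gamma\le\frac{\mu\gamma}2,\qquad
  C_2=1+6\Gamma R^2\norm{\phi'}_\infty .
\end{equation}
To make the quadratics of all stages agree far from the origin, set
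\[
  q(w)\coloneqq\frac\Lambda2\norm w^2-\frac12\,\phi\Big(\frac{\norm w}{4RJ^2}\Big)\inner{(\Lambda I-P)w}w .
\]
Then $q(w)=\frac12\inner{Pw}w$ for $\norm w\le2R$. Since $0\le\phi\le1$ and $\phi'\le0$, every $w$ satisfies
\begin{equation}\label{eq:q}
  0\le q(w)\le\frac\Lambda2\norm w^2,\qquad\inner{\nabla q(w)}w\ge\mu\norm w^2 .
\end{equation}

\paragraph{Recursive part.}
Let $l_0\coloneqq\log_2m$, and define
\[
  \ell_l\coloneqq\begin{cases}2^{2l/3}&(l<l_0),\\2^{2l/3}m^{1/3}&(l\ge l_0),\end{cases}\qquad
  E_0\coloneqq\norm\sigma_\infty+5,\qquad E_l\coloneqq2E_{l-1}+(C_2+5)\ell_l .
\]
Note that $\ell_0=1$, $\ell_{l_0}=m$, and $\ell_l\le2^l$. Since $\sum_l2^{-l}\ell_l=\OO(1)$, we have $E_l=\OO(2^l)$. For each node, put
\[
  \varrho_v\coloneqq\norm{y_v/\ell_{l(v)}-\pi_v},\qquad\alpha_v\coloneqq\phi(4\varrho_v).
\]
Thus $\alpha_v=1$ if $\varrho_v\le\frac18$, and $\alpha_v=0$ if $\varrho_v\ge\frac14$. For a leaf $t$, let $Q_t$ be the function $q$ of its stage, and let
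\[
  g_t\coloneqq\lambda\,\phi\big(\norm{x-a^{(t)}}/\gamma\big),\qquad
  F_t\coloneqq\sigma(z_{i_t})+5-g_t\,\nu(\varrho_t).
\]
For a node $v$ of height $l\ge1$, let $g_v\coloneqq\alpha_{v1}$ and
\begin{align}
  Q_v&\coloneqq(1-\alpha_{v0})Q_{v0}+\alpha_{v0}Q_{v1},\label{eq:Q}\\
  F_v&\coloneqq(1-\alpha_{v0})(F_{v0}+E_{l-1})+\alpha_{v0}F_{v1}
   +C_2\ell_{l-1}\,\omega(\varrho_{v0})+\ell_l\big(5-g_v\,\nu(\varrho_v)\big).\label{eq:F}
\end{align}
Induction gives $0\le F_v\le E_{l(v)}$. The hard instance is
\[
  f\coloneqq Q_\rt+F_\rt+\Psi,\qquad
  \Psi\coloneqq\sum_{l}\sum_{b\in\{0,1\}}\ell_l\,\psi\big(\norm{y_{l,b}}/\ell_l\big).
\]

The factor $g_v$ signals that the work below $v$ is done. The term containing $\nu$ then draws the register $y_v$ toward the hidden point $\ell_{l(v)}\pi_v$. When the register of a left child arrives there, the term containing $\omega$ holds it in place, and control passes to the right child.

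\subsection{Smoothness and stationary points}
The constants in the next lemma do not depend on the height of the tree. Its proof is in Appendix~\ref{app:smooth}.

\begin{lemma}\label{lem:smooth}
The function $f$ is $C^\infty$, and $\norm{\nabla^2f}=\OO(J^2)$, $\norm{\nabla^3f}=\OO(1)$, and $f(0)-\inf f=\OO(n)$.
\end{lemma}

We now show that every approximately stationary point reveals $\pi_\rt$.

\begin{lemma}\label{lem:stat}
At every point with $\norm{\nabla f}\le\lambda/2$, we have $\varrho_\rt<1/8$.
\end{lemma}
\begin{proof}
Fix such a point. The gradients of $Q_\rt$ and $F_\rt$ with respect to $w$ are convex combinations of those of the leaves, and $\norm{\nabla_wF_t}\le1+5\lambda\norm{\phi'}_\infty/\gamma$. Hence \eqref{eq:lambda} and \eqref{eq:q} give $\mu\norm w\le2$, that is, $\norm w\le R$.

When $\varrho_v>0$, let $\partial_v$ be the derivative in the register $y_v$ along the unit vector pointing away from $\ell_{l(v)}\pi_v$. The corresponding term of $\Psi$ is convex and is minimized at $\ell_{l(v)}\pi_v$, so $\partial_v\Psi\ge0$. If $\varrho_v\ge4$, then $\xi\coloneqq\norm{y_v}/\ell_{l(v)}\ge3$, and $\partial_v\Psi\ge(\xi-1)/(\xi+1)\ge1/2$.

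Call $v$ \emph{active} if, at each proper ancestor $u$, we have $\varrho_{u0}>1/4$ when the path to $v$ turns left and $\varrho_{u0}<1/8$ when it turns right. The root is active. If $v$ is active, then near our point $f$ is the sum of $Q_v+F_v+\Psi$, a constant, and the last two terms of \eqref{eq:F} for each proper ancestor. These ancestor terms involve neither $w$ nor the registers of height below $l(v)$. They depend on $y_v$ only as nondecreasing functions of $\varrho_v$.

We prove by induction on the height that every active node $v$ has $\varrho_v<1/8$. We first show that $g_v\ge\lambda$.

If $v=t$ is a leaf, then $\nabla_wf=Pw-(0,e_{i_t})-\nu(\varrho_t)\nabla_wg_t$. By \eqref{eq:lambda}, we obtain $\norm{w-P^{-1}(0,e_{i_t})}\le\gamma/2$. Hence $\norm{x-a^{(t)}}\le\gamma/2$ and $g_t=\lambda$.

Now let $l\coloneqq l(v)\ge1$. If $\varrho_{v0}>1/4$, then $v0$ is active, which contradicts the induction hypothesis. Suppose that $\varrho_{v0}\in[1/8,1/4]$. Since $F_{v1}$ does not involve $y_{v0}$,
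\[
  \partial_{v0}F_v=(\partial_{v0}\alpha_{v0})(F_{v1}-F_{v0}-E_{l-1})
   -(1-\alpha_{v0})\,g_{v0}\,\nu'(\varrho_{v0})+C_2\,\omega'(\varrho_{v0})\ge C_2,
\]
because the first two terms are nonnegative. If $l\le l_0$, then $Q_{v0}=Q_{v1}$ and $\partial_{v0}Q_v=0$. If $l>l_0$, then $m<n$, so $\ell_{l-1}\ge m\ge J^2$ by \eqref{eq:mn}, and \eqref{eq:q} gives
\[
  |\partial_{v0}Q_v|\le\frac{4\norm{\phi'}_\infty}{J^2}\cdot\frac{\Lambda R^2}2=C_2-1 .
\]
In both cases $\partial_{v0}f\ge1$, which is impossible. Therefore $\varrho_{v0}<1/8$. Then $v1$ is active, and the induction hypothesis gives $g_v=\alpha_{v1}=1$.

It remains to consider $y_v$. We have $\partial_vf\ge-g_v\nu'(\varrho_v)+\partial_v\Psi$. This is at least $\lambda$ for $\varrho_v\in[1/8,4]$ and at least $1/2$ for $\varrho_v\ge4$. Hence $\varrho_v<1/8$.
\end{proof}

\section{Complexity analysis}\label{sec:analysis}
We now bound the number of queries needed on the random function of Section~\ref{sec:instance}. Put
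\[
  \tau\coloneqq\Big\lfloor\frac{D^2}{16r}\Big\rfloor=\Theta(DJ),\qquad
  \zeta\coloneqq\frac\gamma{C_1},\qquad
  T\coloneqq\Big\lfloor\frac{\zeta n\tau}4\Big\rfloor .
\]

\begin{proposition}\label{prop:lb}
Suppose that \eqref{eq:mn} holds, that $k\ge C_3\log D$, and that $n\ge C_3$, where $C_3$ is a sufficiently large absolute constant. A deterministic algorithm with fewer than $T$ scalar queries outputs a point with $\norm{\nabla f}\le\lambda/2$ with probability at most $0.04$.
\end{proposition}

Fix such an algorithm. We let it query its output repeatedly after it stops. It then defines an infinite sequence of queries for any answers, and its output is among the first $T$ query points.

\subsection{Reduction to sequential phases}
For $1\le t\le n+1$, call a node \emph{$t$-finished} if all leaves below it have numbers less than $t$. For $t\le n$, define $f_t$ by making two substitutions in the definition of $f$. First, replace $g_t$ by $0$. Second, for every node $v$ that is not $t$-finished, replace $\alpha_v$ by $0$ and $\omega(\varrho_v)$ by $1$. Let $f_{n+1}\coloneqq f$.

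In \eqref{eq:Q} and \eqref{eq:F}, these substitutions delete every subtree to the right of leaf $t$ and set $g_v=0$ on the path from the root to $t$. Consequently, $f_t$ is determined by
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item the vectors $\pi_v$ of the $t$-finished nodes;
\item the indices $i_1,\dots,i_t$ and the targets $a^{(1)},\dots,a^{(t-1)}$;
\item the pairs $(A,U)$ of the stages up to and including that of $t$.
\end{itemize}
When the other items in this list are held fixed, $f_t$ is affine in the matrix $A$ of the stage of $t$. A scalar query to $f_t$ is therefore one linear measurement of $A$.

The \emph{ideal run} of the algorithm keeps a counter $t$, initially $1$. When a query arrives, we increase $t$ as long as $t\le n$ and the $x$-component of the query point is within $\gamma$ of $a^{(t)}$. We then answer the query using $f_t$. \emph{Phase $t$} starts when the counter takes the value $t$. At that moment one query is pending; for $t=1$, it is the first query. A query is a \emph{collision} if, after the counter update, $\varrho_v\le1/2$ at its point for some node $v$ that is not $t$-finished.

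\begin{lemma}\label{lem:coupling}
With probability at least $0.99$, none of the first $T$ queries of the ideal run is a collision. In that case, these queries and their answers coincide with those of the run on $f$.
\end{lemma}
\begin{proof}
Consider a query that is not a collision and is answered with counter $t\le n$. At its point, $\norm{x-a^{(t)}}>\gamma$, and $\varrho_v>1/2$ for all nodes that are not $t$-finished. Hence $f_t=f$ in a neighborhood of the point. This proves the second claim.

The ideal run does not use $\pi_v$ until it answers a query with $v$ finished. A ball of radius $1/2$ meets the unit sphere inside a cap $\{\pi\mid\inner\pi e\ge\sqrt3/2\}$ with $\norm e=1$, and this cap has measure at most $\exp(-3d_0/8)$ \cite[Lemma~2.2]{Bal97}. There are fewer than $2n$ nodes, and $T\le nD^2$. The collision probability is thus at most $2n^2D^2\exp(-3d_0/8)\le0.01$.
\end{proof}

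\subsection{Analysis of a single phase}
Let $\mathcal F_t$ be the $\sigma$-field generated by all pairs $(A,U)$, all vectors $\pi_v$, and $i_1,\dots,i_t$. The ideal run up to the start of phase $t$ is $\mathcal F_{t-1}$-measurable. Call phase $t$ \emph{fresh} if it starts and fewer than $m\tau$ queries were answered in the earlier phases of its stage.

Suppose that phase $t$ is fresh, and let $I_0$ be the set of indices of the earlier leaves of its stage. For each $i\notin I_0$, rewind the algorithm to the start of the phase and continue it with $i_t$ replaced by $i$, without advancing the counter. List the $x$-components of the first $\tau$ query points, beginning with the pending one. Call $i$ \emph{hard} if none of them is within $\gamma$ of $a_i=A^{-1}u_i$. The set of hard indices is $\mathcal F_{t-1}$-measurable. If $i_t$ is hard, then at least $\tau$ queries are answered in phase $t$.

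\begin{lemma}\label{lem:phase}
For each $t\le n$, the probability that phase $t$ is fresh and has at most $\gamma k$ hard indices is at most $0.01$.
\end{lemma}
\begin{proof}
Condition on all $\pi_v$, on $i_1,\dots,i_{t-1}$, and on the pairs of the other stages. This fixes $I_0$, with $|I_0|<m\le k$, and the run before the stage of $t$. If that run never reaches the stage, there is nothing to prove.

Otherwise, consider the following procedure, which receives $U$ and $(a_i)_{i\in I_0}$. It simulates the earlier phases of the stage. It can update the counter because it knows their targets, and each answer costs one linear measurement of $A$. If $m\tau$ queries are answered before phase $t$ starts, it outputs empty lists. If not, it simulates all the rewound continuations and outputs their lists, together with the list $\{a_i\}$ for each $i\in I_0$.

The procedure makes at most $(m+r)\tau\le D^2/8$ measurements. When phase $t$ is fresh, its unsolved indices are exactly the hard ones. Conditioning on regularity at most doubles probabilities, by Lemma~\ref{lem:reg}. Since $\tau+1\le D^2$, Theorem~\ref{thm:wishart} bounds the probability in question by
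\[
  2\exp\Big(2C_1k\log D-\frac{k^2}{32\Gamma^2}\Big).
\]
This is at most $0.01$ for $k\ge C_3\log D$.
\end{proof}

\subsection{Oracle complexity}
We first add up the costs of the phases.

\begin{proof}[Proof of Proposition~\ref{prop:lb}]
Let $X_t\coloneqq1$ if phase $t$ is not fresh or if $i_t$ is hard, and let $X_t\coloneqq0$ otherwise. Given $\mathcal F_{t-1}$, the index $i_t$ is uniform on the complement of $I_0$. By Lemma~\ref{lem:phase}, the variable $p_t\coloneqq\EE[X_t\mid\mathcal F_{t-1}]$ is at least $\gamma k/r=\zeta$ with probability at least $0.99$. Markov's inequality, applied to the number of $t$ with $p_t<\zeta$, gives $\PP(\sum_tp_t<\zeta n/2)\le0.02$. The martingale $\sum_t(X_t-p_t)$ has variance at most $n/4$. Chebyshev's inequality therefore gives
\[
  \PP\Big(\sum_{t=1}^nX_t<\frac{\zeta n}4\Big)\le0.02+\frac4{\zeta^2n}\le0.03 .
\]

Suppose that there is no collision among the first $T$ queries and that the output of the run on $f$ has $\norm{\nabla f}\le\lambda/2$. By Lemmas~\ref{lem:stat} and~\ref{lem:coupling}, one of the first $T$ ideal queries has $\varrho_\rt<1/8$. It is not a collision, so it is answered with counter $n+1$. Thus all phases start, and fewer than $T$ queries are answered in phases $1,\dots,n$.

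On the other hand, each stage answers at least $\tau\sum X_t$ queries, where the sum is over its leaves. Indeed, a stage with a phase that is not fresh answers at least $m\tau$ queries, and in any other stage each phase with $X_t=1$ answers at least $\tau$ queries. Hence $\sum_{t=1}^nX_t<T/\tau\le\zeta n/4$. The success probability is at most $0.03+0.01$.
\end{proof}

It remains to choose the parameters.

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:smooth}, normalizing the hard instance with tolerance $\lambda/2$ gives Hessian norm at most $C_4J^2$ and initial gap at most $C_4n$, for an absolute constant $C_4\ge1$. We may assume that $\kappa\ge\kappa_0\coloneqq C_4J_0^2$. Otherwise, we pass to the subclass with $M$ replaced by $M/\kappa_0^2$, which changes $N$, $\kappa$, and $T^*$ by constant factors only. The hypotheses of the theorem force $d$ and $N$ to exceed any prescribed constant.

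Let $n$ be the largest power of two not exceeding $N/C_4$. For a small constant $c_0>0$, set
\[
  J^*\coloneqq\min\big\{\sqrt\kappa,\ \max\{d/N,\,d^{1/3}\}\big\},\qquad
  J\coloneqq\max\{J_0,\lfloor c_0J^*\rfloor\},\qquad
  k\coloneqq\Big\lfloor\frac d{4J}\Big\rfloor .
\]
Let $m$ be the largest power of two not exceeding $\min\{k,n\}$. Then $C_4J^2\le\kappa$ and $C_4n\le N$. Since $d$ is large, $J\le c_0\max\{d/N,d^{1/3}\}$, so one of two cases occurs.
\begin{itemize}[itemsep=0pt,topsep=2pt]
\item If $J\le c_0d/N$, then $k\ge N\ge n$. Hence $m=n$ and $k\ge C_3\log D$.
\item If $J\le c_0d^{1/3}$, then $k\ge2d^{2/3}\ge\max\{2J^2,C_3\log D\}$. Hence $m=n$ or $m\ge J^2$.
\end{itemize}
The hypotheses of Proposition~\ref{prop:lb} hold in both cases, and $d/8\le D\le d/4$. The dimension \eqref{eq:dim} is at most $d/2+\OO(\log N\cdot\log(Nd))\le d$. We add variables on which $f$ does not depend to reach dimension $d$.

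We now have $T=\Theta(nDJ)=\Theta(dNJ^*)=\Theta(T^*)$. For a randomized algorithm with fewer than $T$ queries, we apply Proposition~\ref{prop:lb} to each value of its seed. Averaging over the seed shows that, for some realization of $f$, the success probability is at most $0.04$.
\end{proof}

\section{Discussion}
Under Assumption~\ref{asm}, the optimal number of function evaluations is $d$ times the optimal number of gradients. Reusing curvature across iterations does help: it lowers the leading cost from $d^2N$ to $d^{4/3}N$. In the worst case, no rule for choosing interpolation points or updating a model lowers it further.

Some questions remain. The lower bound requires $d\ge C\log^2(2N)$, because each height of the tree has its own registers, so it does not cover $\eps\to0$ in fixed dimension. The condition $N\ge C\log(2d)$ comes from the union bound over list entries, and we do not know whether it is necessary. Algorithm~\ref{alg} uses the problem parameters and exact arithmetic. A parameter-free method in the spirit of \cite{Mar25}, with one function value per iteration and the same complexity, would be of more practical interest. Finally, Lemma~\ref{lem:dilate} is not specific to optimization, and it may apply to other matrix problems for which lower bounds are known only for matrix-vector products.

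\appendix
\section{Deferred proofs}
\subsection{Proof of Lemma~\ref{lem:reg}}\label{app:reg}
Let $\mathcal W(p,p')$ be the law of $YY^\top$, where $Y\in\R^{p\times p'}$ is standard Gaussian and $p\le p'$. We use the following published facts.
\begin{enumerate}[label=(\roman*),itemsep=0pt,topsep=2pt]
\item If $p'$ exceeds an absolute constant, then with probability at least $0.9$ all singular values of $Y$ lie in $[c(\sqrt{p'}-\sqrt{p-1}),\,3\sqrt{p'}]$; see \cite[Theorem~1.1]{RV09} and \cite[Theorem~II.13]{DS01}.
\item Let $W\sim\mathcal W(p,p')$, and let $V\in\R^{p\times j}$ have orthonormal columns. Then $V^\top WV\sim\mathcal W(j,p')$ and $(V^\top W^{-1}V)^{-1}\sim\mathcal W(j,p'-p+j)$. If $p'>p+1$, then $\EE W^{-1}=I/(p'-p-1)$ \cite[Section~3.2]{Mui82}.
\end{enumerate}
We exhibit four events, each of probability at least $0.9$.

First, by (i), the eigenvalues of $W\coloneqq GG^\top$ lie in $[ck^2/D,CD]$. Those of $A=(D/k^2)W$ then lie in $[c,CJ^2]$.

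Second, since $r\le D/8$, fact (i) places the eigenvalues of $U^\top U$ in $[cJ,CJ]$.

Third, write $U=V_1(U^\top U)^{1/2}$, where $V_1$ has orthonormal columns. Given $U$, fact (ii) shows that $(V_1^\top W^{-1}V_1)^{-1}\sim\mathcal W(r,r+k+1)$. By (i), its eigenvalues lie in $[ck^2/r,Cr]$. Together with the second event and $A^{-1}=(k/J)W^{-1}$, this places the eigenvalues of $S$ in $[ck/r,Cr/k]$.

Fourth, let the columns of $V_2$ be an orthonormal basis of $\ker U^\top$. The ranges of $A^{-1/2}U$ and $A^{1/2}V_2$ are orthogonal complements. Adding the two orthogonal projections and multiplying by $A^{-1/2}$ on both sides gives
\begin{equation}\label{eq:Z}
  Z=V_2(V_2^\top AV_2)^{-1}V_2^\top\succeq O .
\end{equation}
By (ii), $\EE\tr Z=\frac kJ\cdot\frac{D-r}{k+r}\le\frac k{C_1}$. Markov's inequality gives $\tr Z\le10k/C_1$ with probability at least $0.9$.

The four events hold together with probability at least $0.6$, and none of the constants $c$ and $C$ depends on $C_1$.\qed

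\subsection{Proof of Lemma~\ref{lem:smooth}}\label{app:smooth}
Each radial profile is constant near zero, so $f$ is $C^\infty$. The first three derivatives of the resulting radial functions have operator norms bounded independently of the dimension. All terms of $f$ are nonnegative, and $f(0)=F_\rt(0)\le E_{\log_2n}=\OO(n)$. The terms of $\Psi$ act on disjoint variables and have $\ell_l\ge1$, so $\norm{\nabla^2\Psi}$ and $\norm{\nabla^3\Psi}$ are $\OO(1)$.

For $1\le j\le3$, let $b_j(l)$ be the supremum of $\norm{\nabla^jF_v}$ over all points and all nodes of height $l$. Then $b_j(0)=\OO(1)$. In \eqref{eq:F}, each of $\alpha_{v0}$, $g_v$, $\omega(\varrho_{v0})$, and $\nu(\varrho_v)$ has $i$th derivative of norm $\OO(2^{-2li/3})$, while $F_{v0}$, $F_{v1}$, $E_{l-1}$, and $\ell_l$ are $\OO(2^l)$. In the Leibniz rule, the terms in which all derivatives fall on $F_{v0}$ or $F_{v1}$ form a convex combination. Therefore
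\[
  b_j(l)\le b_j(l-1)+C\sum_{i=1}^{j-1}2^{-2li/3}\,b_{j-i}(l-1)+C\,2^{\,l-2lj/3}.
\]
For $j=1$, this gives $b_1(l)=\OO(2^{l/3})$. For $j=2$, the increments are then $\OO(2^{-l/3})$, so $b_2(l)=\OO(1)$. For $j=3$, they are $\OO(2^{-2l/3})$, so $b_3(l)=\OO(1)$.

Finally, the functions $\tilde Q_v\coloneqq Q_v-\frac\Lambda2\norm w^2$ also satisfy \eqref{eq:Q}. Let $b(l)$ be the supremum of $J^{2j-6}\norm{\nabla^j\tilde Q_v}$ over $0\le j\le3$, all points, and all nodes of height $l$. At height $l_0$, the function $\tilde Q_v$ is a quadratic form of norm $\OO(J^2)$ cut off at radius $\Theta(J^2)$, so $b(l_0)=\OO(1)$. If there is a height $l>l_0$, then $m\ge J^2$, and so $\ell_{l-1}\ge J^2\,2^{2(l-1-l_0)/3}$. The Leibniz rule gives
\[
  b(l)\le\big(1+C\,2^{-2(l-l_0)/3}\big)\,b(l-1).
\]
The product of these factors is bounded. Hence $\norm{\nabla^2Q_\rt}=\OO(J^2)$ and $\norm{\nabla^3Q_\rt}=\OO(1)$.\qed

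\begin{thebibliography}{99}\small
\bibitem{ABSZ25} D.~Adil, B.~Bullins, A.~Sidford, and C.~Zhang, \emph{Balancing gradient and Hessian queries in non-convex optimization}, NeurIPS, 2025; arXiv:2510.20786.
\bibitem{Bal97} K.~Ball, \emph{An elementary introduction to modern convex geometry}, in Flavors of Geometry, Cambridge University Press, 1997.
\bibitem{BHSW20} M.~Braverman, E.~Hazan, M.~Simchowitz, and B.~Woodworth, \emph{The gradient complexity of linear regression}, COLT, 2020.
\bibitem{CDHS20} Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford, \emph{Lower bounds for finding stationary points I}, Math. Program., 184 (2020).
\bibitem{CGT12} C.~Cartis, N.~I.~M. Gould, and Ph.~L. Toint, \emph{On the oracle complexity of first-order and derivative-free algorithms for smooth nonconvex minimization}, SIAM J. Optim., 22 (2012).
\bibitem{CLLZ26} L.~Chen, C.~Liu, L.~Luo, and J.~Zhang, \emph{Faster Newton methods for convex and nonconvex optimization in gradient complexity}, arXiv:2501.17488.
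\bibitem{DS01} K.~R. Davidson and S.~J. Szarek, \emph{Local operator theory, random matrices and Banach spaces}, in Handbook of the Geometry of Banach Spaces, Vol.~I, North-Holland, 2001.
\bibitem{DG25} N.~Doikov and G.~N. Grapiglia, \emph{First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians}, J. Sci. Comput., 2025.
\bibitem{JMP25} R.~Jiang, A.~Mokhtari, and F.~Patitucci, \emph{Improved complexity for smooth nonconvex optimization: A two-level online learning approach with quasi-Newton methods}, STOC, 2025.
\bibitem{LL23} H.~Li and Z.~Lin, \emph{Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity}, J. Mach. Learn. Res., 24 (2023).
\bibitem{Mar25} N.~Marumo, \emph{Parameter-free accelerated quasi-Newton method for nonconvex optimization}, arXiv:2512.09439, 2025.
\bibitem{MT25} N.~Marumo and A.~Takeda, \emph{Universal heavy-ball method for nonconvex optimization under H\"older continuous Hessians}, Math. Program., 2025.
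\bibitem{Mui82} R.~J. Muirhead, \emph{Aspects of Multivariate Statistical Theory}, Wiley, 1982.
\bibitem{NS17} Yu.~Nesterov and V.~Spokoiny, \emph{Random gradient-free minimization of convex functions}, Found. Comput. Math., 17 (2017).
\bibitem{PTJ26} Y.~Peng, Z.~Tang, and W.~Jia, \emph{Lower bounds for smooth nonconvex zeroth-order optimization: The price of determinism under low curvature trace}, arXiv:2610.27550, 2026.
\bibitem{Pow04} M.~J.~D. Powell, \emph{Least Frobenius norm updating of quadratic models that satisfy interpolation conditions}, Math. Program., 100 (2004).
\bibitem{RWZ20} C.~Rashtchian, D.~P. Woodruff, and H.~Zhu, \emph{Vector-matrix-vector queries for solving linear algebra, statistics, and graph problems}, APPROX/RANDOM, 2020.
\bibitem{RV09} M.~Rudelson and R.~Vershynin, \emph{Smallest singular value of a random rectangular matrix}, Comm. Pure Appl. Math., 62 (2009).
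\bibitem{Wu26} W.~Wu, H.~Zhang, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, \emph{Gradient-Hessian query tradeoffs: Matching lower bounds in logarithmic dimension}, arXiv:2610.22208, 2026.
\bibitem{ZW26} H.~Zhang, W.~Wu, C.~Zhang, Y.~Li, C.~Zheng, C.~Fang, H.~Li, and Z.~Lin, \emph{Matching lower bounds for randomized first-order methods in Hessian-Lipschitz nonconvex optimization}, arXiv:2610.00245, 2026.
\bibitem{Zho26} D.~Zhou, \emph{Sharp first-order lower bounds for higher-order smooth nonconvex optimization}, arXiv:2606.05438, 2026.
\bibitem{ZSS26} H.~Zhou, M.~Sugiyama, and T.~Suzuki, \emph{Finding stationary points under higher-order smoothness: Trapping algorithms and first-order lower bounds}, arXiv:2610.02791, 2026.
\end{thebibliography}
\end{document}
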